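\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\EE{{\mathbb E}}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\k{{\mathbf k}}
\def\KK{{\mathfrak K}}

\begin{document}
\title{The exact exponent for encoding entire functions and functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To place a finite grid on a family of learning algorithms, Doctor, Mao, and Mhaskar model the algorithms as Lipschitz functionals of exponential type acting on analytic densities. They bound the metric entropy of such functionals from above and leave the lower bound open. The underlying problem is to find the entropy of a class of entire functions of $Q$ variables when $Q$ grows with $\log(1/\epsilon)$. We prove that for $\epsilon=e^{-\lambda Q}$ this entropy is $e^{(R(\lambda)+o(1))Q}$, and we express $R$ through extremal problems in \textbf{one variable}. The formula holds for the injective tensor powers of every normed space of H\"older continuous functions. For functionals of univariate densities, it gives the exact exponent $\alpha$ for which the entropy is $\epsilon^{-\alpha+o(1)}$.
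\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Two learning algorithms whose performance is nearly the same on all data sets of interest need not be distinguished. One would like to know how many essentially different algorithms a given family contains. Doctor, Mao, and Mhaskar \cite{DMM} turned this into a question about metric entropy. A data set is represented by a density on $[-1,1]^q$ whose Chebyshev coefficients decay geometrically with ratio $\rho$. An algorithm is represented by a Lipschitz functional of the density which is entire, of a prescribed exponential type, in these coefficients. Their main estimate \cite[Theorem 3.4]{DMM} has the form
\begin{equation}\label{eq:dmm}
\log H_\epsilon\le (c_q+o(1))\left(\frac{\log(1/\epsilon)}{\log(1/\rho)}\right)^q,\qquad c_1=10.47\ldots,
\end{equation}
where $H_\epsilon$ is the entropy. They note in \cite[Remark 3.1]{DMM} that the Lipschitz condition prevents them from giving a lower bound.

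One point has to be settled first. In \cite{DMM}, the growth condition $|F(\z)|\le\exp(\sum_j v_j|z_j|)$ is replaced by inequalities for the Chebyshev expansion of $F$. We show in the appendix that, for the type chosen there, only the zero functional satisfies these inequalities. We therefore work with the growth condition itself.

At accuracy $\epsilon$, a functional depends on a number $Q$ of coefficients which is of order $(\log(1/\epsilon))^q$. Thus one needs the entropy of a class of entire functions when the dimension and the accuracy vary together. The known sharp results concern a fixed dimension. These include the classical ones in \cite{KT}, their refinement by Allard and B\"olcskei \cite{AB}, and the solutions of Kolmogorov's problem on bounded holomorphic functions by Nivoche \cite{Niv} and Finski \cite{Fin}. In infinitely many variables, Lanthaler \cite{Lan} gives lower bounds for the class of all Lipschitz functionals. Hoang, Wang, and Zech \cite{HWZ} study holomorphic maps whose inputs have polynomially decaying coefficients. In that setting, affine maps already give the optimal statistical rates. In ours, the affine functionals have only polylogarithmic entropy.

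We determine the exponential growth rate of the entropy in $Q$ exactly. This rests on a general theorem: for the unit ball of the $Q$-th injective tensor power of a function space $X$, in the uniform norm,
\[
\lim_{Q\to\infty}\frac1Q\log H_{e^{-\lambda Q}}=\inf_{s>0}s(\lambda+\log\Psi_s),
\]
where $\Psi_s$ is defined in terms of $X$ alone. For the functionals with $q=1$ we obtain $H_\epsilon=\epsilon^{-\alpha+o(1)}$, with a formula for $\alpha$ that is valid for every type and every $\rho$. For example, for the type chosen in \cite{DMM} and $0.95\le\rho<1$,
\begin{equation}\label{eq:numeric}
2+\frac{0.1691}{\log(1/\rho)}\le\alpha\le2+\frac{0.1694}{\log(1/\rho)}.
\end{equation}
On the other hand, $\alpha\log(1/\rho)\to\infty$ as $\rho\to0$. So for this class \eqref{eq:dmm} has the correct order in $\epsilon$, but it cannot hold with a constant independent of $\rho$.

For tensor powers of Hilbert spaces, questions of this kind reduce to counting products of singular values; see, e.g., \cite{LT}. Here both norms are supremum norms, and there are no singular values to count. The closest result known to us is that of Aubrun and M\"uller-Hermes \cite{AM}. They prove that the norm of $v^{\otimes Q}$, from an injective tensor power into a Hilbertian one, grows at the rate given by the 2-summing norm of $v$. We follow them in combining the multiplicativity of that norm with random tensors. Covering numbers at all exponential scales require a one-parameter family of multiplicative quantities, of which the 2-summing norm is the member $s=2$.

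Section~\ref{sec:basic} collects the notation and the known facts that we use. The results are stated in Section~\ref{sec:main}, first in the abstract setting and then for entire functions and functionals. Section~\ref{sec:comp} evaluates them for the parameters of \cite{DMM}. The proofs are in Section~\ref{sec:proofs}, and the appendix treats the class defined by Chebyshev inequalities.

\section{Basic concepts}\label{sec:basic}

Sections~\ref{sec:notation} and \ref{sec:entropy} fix the notation. Sections~\ref{sec:summing} and \ref{sec:interp} recall the operator norms which appear in our formula.

\subsection{Multivariate notation}\label{sec:notation}
We write $I=[-1,1]$, $|\x|_p$ for the $\ell^p$ norm of a vector, and $\|\cdot\|_\infty$ for the uniform norm of a function. The space $L^2(I^q)$ is taken with respect to the Chebyshev probability measure. Its orthonormal Chebyshev polynomials are $P_\k$, $\k\in\mathbb Z_+^q$, and the coefficients of $f$ are $\hat f(\k)$. Normed spaces are complex. The letter $c$ denotes positive constants which may change from line to line and never depend on $Q$ or $\epsilon$.

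\subsection{Entropy and capacity}\label{sec:entropy}
For a totally bounded set $K$, the \textbf{entropy} $H_\epsilon(K)$ is the logarithm of the least number of closed balls of radius $\epsilon$ that cover $K$. The \textbf{capacity} $C_\epsilon(K)$ is the logarithm of the largest number of points of $K$ at mutual distances greater than $\epsilon$. One has $C_{2\epsilon}\le H_\epsilon\le C_\epsilon$. Distances are measured in the uniform norm unless stated otherwise.

\subsection{The 2-summing norm}\label{sec:summing}
A finite family $(\phi_i)$ in a normed space $Y$ is \textbf{admissible} if $\|\sum_i a_i\phi_i\|\le|\mathbf a|_2$ for all scalars $a_i$. Equivalently, $\sum_i|\ell(\phi_i)|^2\le1$ for all $\ell$ in the unit ball of $Y^*$. It is enough to check this on a set of functionals that determines the norm. For an operator $v$ on $Y$,
\[
\pi_2(v)=\sup\Big\{\Big(\sum_i\|v\phi_i\|^2\Big)^{1/2}:\ (\phi_i)\text{ admissible}\Big\}.
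\]
Let $Y$ be finite dimensional, with unit ball $B_Y$. Pietsch's theorem \cite[Theorem 2.12]{DJT} gives a probability measure $\nu$ on the unit ball of $Y^*$ such that
\begin{equation}\label{eq:pietsch}
\|vf\|^2\le\pi_2(v)^2\int|\ell(f)|^2\,d\nu(\ell),\qquad f\in Y.
\end{equation}
If $S$ is a finite set and $v:Y\to\ell^\infty(S)$, then $\|v\|\le\pi_2(v)\le|S|^{1/2}\|v\|$, and with an absolute constant $c$,
\begin{equation}\label{eq:sudakov}
H_\epsilon(v(B_Y))\le c\,\pi_2(v)^2\epsilon^{-2}\log(2|S|).
\end{equation}
Indeed, for a Hilbert space $Y$ the dual Sudakov inequality \cite{PT} gives \eqref{eq:sudakov} with $\|v\|$ in place of $\pi_2(v)$, and \eqref{eq:pietsch} reduces the general case to this one.

\subsection{Interpolation norms}\label{sec:interp}
On the operators $v:Y\to\ell^\infty(S)$, put $\|v\|_{[0]}=\|v\|$ and $\|v\|_{[1]}=\pi_2(v)$. For $0<\theta<1$, let
\[
\|v\|_{[\theta]}=\inf_g\ \max_{j=0,1}\ \sup_{y\in\RR}\|g(j+iy)\|_{[j]}.
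\]
Here $g$ is operator valued, bounded and continuous on the strip $0\le\Re\zeta\le1$, analytic inside it, and $g(\theta)=v$. One has $\|v\|_{[\theta]}\le\|v\|_{[0]}^{1-\theta}\|v\|_{[1]}^\theta$. By Calder\'on's duality theorem, the dual norm $\|\cdot\|_{[\theta]}^*$ is obtained from $\|\cdot\|_{[0]}^*$ and $\|\cdot\|_{[1]}^*$ by the same construction \cite[Chapter 4]{BL}. In particular, for every linear functional $\Lambda$ and $0<\theta\le1$,
\begin{equation}\label{eq:threelines}
|\Lambda v|\le(\|\Lambda\|_{[0]}^*)^{1-\theta}(\|\Lambda\|_{[1]}^*)^\theta\|v\|_{[\theta]}.
\end{equation}
For $t>0$, the Hahn--Banach theorem and \eqref{eq:threelines} give
\begin{equation}\label{eq:K}
\mathcal K(t,v):=\min_{v=v'+v''}\big(\|v'\|+t\pi_2(v'')\big)
=\max\big\{|\Lambda v|:\|\Lambda\|_{[0]}^*\le1,\ \|\Lambda\|_{[1]}^*\le t\big\}\le t^\theta\|v\|_{[\theta]}.
\end{equation}

\section{Main results}\label{sec:main}

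The abstract theorem is stated in Section~\ref{sec:abstract}. We apply it to entire functions in Section~\ref{sec:entire} and to functionals in Section~\ref{sec:functional}.

\subsection{Tensor powers}\label{sec:abstract}
Let $\Omega\subset\RR^d$ be compact, and let $X\ne\{0\}$ be a normed space of functions on $\Omega$. We assume that, for some $\gamma>0$,
\begin{equation}\label{eq:holder}
\|f\|_\infty\le A\|f\|,\qquad |f(x)-f(y)|\le c\|f\|\,|x-y|_2^\gamma,\qquad f\in X,\ x,y\in\Omega,
\end{equation}
and we take $A$ to be the least possible constant. Let $X^{\otimes Q}$ be the span of the functions $f_1(x_1)\cdots f_Q(x_Q)$, $f_j\in X$, with the injective norm
\[
\|F\|=\sup\big\{|(\ell_1\otimes\cdots\otimes\ell_Q)F|:\ \ell_j\in X^*,\ \|\ell_j\|\le1\big\}.
\]
Its unit ball $\KK_Q$ is a totally bounded subset of $C(\Omega^Q)$.

\begin{definition}\label{def:psi}
(a) For $0<s<2$, let $1/p=1/s+1/2$ and
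\[
\Psi_s=\sup\Big(\sum_i\|\phi_i\|_{L^2(\mu)}^p\Big)^{1/p}.
\]
The supremum is over the probability measures $\mu$ on $\Omega$ and the admissible families $(\phi_i)$ in $X$ that are orthogonal in $L^2(\mu)$.

(b) For $s\ge2$, let $\Psi_s=\sup\|u\|_{[2/s]}$. The supremum is over the restriction maps $u:E\to\ell^\infty(S)$, where $E\subset X$ is a finite dimensional subspace and $S\subset\Omega$ is finite.
\end{definition}

Testing with one function at one point shows that $\Psi_s\ge A$ in both cases.

\begin{theorem}\label{thm:abstract}
For every $\lambda>-\log A$,
\begin{equation}\label{eq:main}
\lim_{Q\to\infty}\frac1Q\log H_{e^{-\lambda Q}}(\KK_Q)=R(\lambda):=\inf_{s>0}s\,(\lambda+\log\Psi_s),
\end{equation}
as an identity in $[0,\infty]$.
\end{theorem}

\begin{rem}
Let $X$ be the space of polynomials with the supremum norm on a Bernstein ellipse, and let $\Omega=I$. The closure of $\KK_Q$ then consists of the functions analytic and bounded by $1$ on the poly-ellipse. Thus the theorem also gives the high dimensional form of Kolmogorov's problem for these domains.
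\end{rem}

\subsection{Spaces of entire functions}\label{sec:entire}
For $\sigma>0$, let $\mathcal E_Q=\mathcal E_Q(\sigma)$ consist of the restrictions to $I^Q$ of the entire functions $F$ that are real on $\RR^Q$ and satisfy
\[
|F(\z)|\le e^{\sigma|\z|_1},\qquad \z\in\CC^Q.
\]
In the notation of \cite{DMM}, this corresponds to $v_jr_j=\sigma$ and $\tau=\sigma Q$. Let $R_\sigma$ be the function in \eqref{eq:main} for $\Omega=I$ and the space $X$ of univariate polynomials with the norm $\sup_{z\in\CC}|f(z)|e^{-\sigma|z|}$. Here a family is admissible exactly when $\sum_i|\phi_i(z)|^2\le e^{2\sigma|z|}$ on $\CC$.

Let $t_0=0.79681\ldots$ be the positive root of $t=1-e^{-2t}$, and put
\[
\kappa=\min_{t>0}\frac{\sqrt{e^{2t}-1}}{t}=\frac{\sqrt{e^{2t_0}-1}}{t_0}=2.48526\ldots,\qquad
\beta=\kappa\sigma,\qquad h=\log(1+\beta)-\frac{\beta\log\beta}{1+\beta}>0.
\]

\begin{theorem}\label{thm:entire}
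\begin{itemize}
\item[(a)] The function $R_\sigma$ is finite and concave on $(-\sigma,\infty)$. If $Q\to\infty$ and $Q^{-1}\log(1/\epsilon)\to\lambda\in(-\sigma,\infty)$, then
\[
H_\epsilon(\mathcal E_Q)=\exp\big((R_\sigma(\lambda)+o(1))Q\big).
\]
\item[(b)] For $\lambda\ge0$,
\begin{equation}\label{eq:explow}
R_\sigma(\lambda)\ge\min\{2\lambda+2\log(1+\beta),\,h\}>0.
\end{equation}
If also $\sigma\le1/2$, then
\begin{equation}\label{eq:expup}
R_\sigma(\lambda)\le2\lambda+2\log\Big(1+\frac{\beta}{\sqrt{1-\sigma^2/t_0^2}}\Big).
\end{equation}
\item[(c)] As $\lambda\to\infty$, $R_\sigma(\lambda)=\log(e\lambda/\log\lambda)+o(1)$.
\end{itemize}
\end{theorem}

\subsection{Space of functionals}\label{sec:functional}
Let $q\ge1$ be an integer, $0<\rho<1$, and
\[
\mathcal A_\rho^\square=\big\{f:I^q\to\RR:\ |\hat f(\k)|\le\rho^{|\k|_1}\text{ for all }\k\big\}\subset L^2(I^q).
\]
For $q=1$, this is exactly the class $\mathcal A_\rho$ of \cite{DMM}, which is defined by $\sum_{|\k|_1=n}|\hat f(\k)|^2\le\rho^{2n}$ for all $n$. For $q\ge2$ it is larger: it is the coefficient box on which the proof of \cite[Theorem 3.4]{DMM} covers the functionals.

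Let $\mathcal G$ be the set of functionals $\tilde F:\mathcal A_\rho^\square\to\RR$ that are $1$-Lipschitz in the norm of $L^2(I^q)$ and such that, for every $n\ge0$, the function
\[
\y\mapsto\tilde F\Big(\sum_{|\k|_1\le n}\rho^{|\k|_1}y_\k P_\k\Big)
\]
belongs to $\mathcal E_Q(\sigma)$, $Q=\binom{n+q}{q}$. Thus $\tilde F$ has type $\sigma\rho^{-|\k|_1}$ in the variable $\hat f(\k)$. The choice made in \cite{DMM} is $\sigma=\sigma_*:=1/(2e^{3/2}\pi)$.

\begin{theorem}\label{thm:functional}
Let $\sigma>0$ and $0<\rho<1$, and let $\epsilon\to0$.
\begin{itemize}
\item[(a)] If $q=1$, then $H_\epsilon(\mathcal G)=\epsilon^{-\alpha+o(1)}$, where
\[
\alpha=\frac{R_\sigma(\log(1/\rho))}{\log(1/\rho)}=\inf_{s>0}s\Big(1+\frac{\log\Psi_s}{\log(1/\rho)}\Big)\in(0,\infty).
\]
\item[(b)] If $q\ge2$, then
\[
\log H_\epsilon(\mathcal G)=\frac{R_\sigma(0)+o(1)}{q!}\left(\frac{\log(1/\epsilon)}{\log(1/\rho)}\right)^q.
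\]
\end{itemize}
The same formulas hold for $\mathcal G\times\mathcal A_\rho^\square$ with the sum of the uniform and the $L^2$ metrics.
\end{theorem}

\section{Computational issues}\label{sec:comp}

An upper bound for a single $\Psi_s$ gives an upper bound for $R$ at every $\lambda$. Lower bounds come from test families. In Theorem~\ref{thm:entire}(b) we use only $s=2$ for the former and the pair $(1,\beta z)$ for the latter. Nevertheless, the two bounds differ by $O(\sigma^3)$ whenever the minimum in \eqref{eq:explow} is attained by its first term.

For $\sigma=\sigma_*=0.035512\ldots$ we have
\[
\beta=0.088257\ldots,\qquad 2\log(1+\beta)=0.16915\ldots,\qquad h=0.28144\ldots,
\]
and the second term in \eqref{eq:expup} equals $0.16931\ldots$. Hence
\[
0.1691\le R_{\sigma_*}(\lambda)-2\lambda\le0.1694,\qquad 0\le\lambda\le0.056.
\]
Since $\log(1/0.95)<0.056$, this gives \eqref{eq:numeric}. It also gives $R_{\sigma_*}(0)=0.169\ldots$ for the constant in Theorem~\ref{thm:functional}(b).

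\section{Proofs}\label{sec:proofs}

Section~\ref{pf:lemmas} contains three lemmas on tensor powers. The two halves of Theorem~\ref{thm:abstract} are proved in Sections~\ref{pf:upper} and \ref{pf:lower}. Theorems~\ref{thm:entire} and \ref{thm:functional} are proved in Sections~\ref{pf:entire} and \ref{pf:functional}.

\subsection{Lemmas on tensor powers}\label{pf:lemmas}
Let $E\subset X$ have dimension $J<\infty$, and let $S\subset\Omega$ be finite. Let $u:E\to\ell^\infty(S)$ and $u_Q=u^{\otimes Q}:E^{\otimes Q}\to\ell^\infty(S^Q)$ be the restriction maps. By the Hahn--Banach theorem, the injective norm of $E^{\otimes Q}$ agrees with the norm inherited from $X^{\otimes Q}$. A tensor product of admissible families is admissible, as one checks on the functionals $\ell_1\otimes\cdots\otimes\ell_Q$. For every $s>0$ we write $1/p=1/s+1/2$.

\begin{lemma}\label{lem:norming}
There is a set $\mathcal N$ of functionals of norm at most $1$ on $E^{\otimes Q}$ such that $\log|\mathcal N|\le2JQ\log(1+4Q)$ and $\|F\|\le2\max_{\ell\in\mathcal N}|\ell(F)|$ for all $F\in E^{\otimes Q}$.
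\end{lemma}

\begin{proof}
The unit ball of $E^*$ contains a $1/(2Q)$-net with at most $(1+4Q)^{2J}$ points. Let $\mathcal N$ consist of the $Q$-fold tensor products of these points. Replacing the factors of $\ell_1\otimes\cdots\otimes\ell_Q$ one at a time by points of the net changes its value at $F$ by at most $\|F\|/2$ in total.
\end{proof}

\begin{lemma}\label{lem:mult}
\begin{itemize}
\item[(a)] If $v$ maps $E$ into $\ell^\infty(S)$ or into $\ell^2_J$, then $\pi_2(v^{\otimes Q})\le\pi_2(v)^Q$, where the range of $v^{\otimes Q}$ carries the $\ell^\infty$ or the $\ell^2$ norm, respectively.
\item[(b)] For $0<\theta\le1$, $\|u_Q\|_{[\theta]}=\|u\|_{[\theta]}^Q$.
\item[(c)] Write a functional on the operators $E^{\otimes Q}\to\ell^\infty(S^Q)$ as $\Lambda v=\sum_{\x\in S^Q}(vF_\x)(\x)$, with $F_\x\in E^{\otimes Q}$. Then $\|\Lambda\|_{[0]}^*=\sum_\x\|F_\x\|$. If $\|\Lambda\|_{[1]}^*\le t$, there is a probability measure $\mu$ on $S^Q$ such that, with $0/0=0$,
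\begin{equation}\label{eq:dualball}
\sum_\x|\ell(F_\x)|^2/\mu(\x)\le t^2\qquad\text{whenever }\|\ell\|\le1.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is known; compare \cite[Proposition 3.1]{AM}. By \eqref{eq:pietsch}, the Hermitian forms $|(vf)(x)|^2$, or the form $|vf|_2^2$, are dominated by $\pi_2(v)^2\int|\ell(f)|^2d\nu$. Domination of nonnegative forms is preserved by tensor products, so
\[
\|v^{\otimes Q}F\|^2\le\pi_2(v)^{2Q}\int|(\ell_1\otimes\cdots\otimes\ell_Q)F|^2\,d\nu^Q.
\]
Summing over an admissible family proves (a).

Thus $\|v^{\otimes Q}\|_{[j]}\le\|v\|_{[j]}^Q$ for $j=1$, and this is clear for $j=0$. Taking tensor powers of the analytic functions $g$ gives $\|u_Q\|_{[\theta]}\le\|u\|_{[\theta]}^Q$.

By the definition of the two norms, their dual unit balls are the closed convex hulls of the functionals
\begin{equation}\label{eq:generators}
v\mapsto(vf)(x),\quad\|f\|\le1,\qquad\text{and}\qquad v\mapsto\sum_ia_i(v\phi_i)(x_i),\quad|\mathbf a|_2=1,\ (\phi_i)\text{ admissible},
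\end{equation}
respectively. Each of these forms is preserved by tensor products. Hence $\|\Lambda^{\otimes Q}\|_{[j]}^*\le(\|\Lambda\|_{[j]}^*)^Q$ for $j=0,1$. By the duality theorem and the preceding argument, the same holds with $\theta$ in place of $j$. Choose $\Lambda$ with $\|\Lambda\|_{[\theta]}^*=1$ and $\Lambda u=\|u\|_{[\theta]}$. Then $\|u_Q\|_{[\theta]}\ge\Lambda^{\otimes Q}u_Q=\|u\|_{[\theta]}^Q$, which proves (b).

The first assertion in (c) is the duality between $\ell^\infty$ sums and $\ell^1$ sums. For the second we may take $t=1$. A functional of the second form in \eqref{eq:generators} has $F_\x=\sum_{i:x_i=\x}a_i\phi_i$. By the Schwarz inequality, it satisfies \eqref{eq:dualball} with $\mu(\x)=\sum_{i:x_i=\x}|a_i|^2$. The function $|a|^2/b$ is jointly convex and lower semicontinuous, and the measures $\mu$ form a compact set. So the existence of a suitable $\mu$ passes to the closed convex hull.
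\end{proof}

For $s<2$, the next lemma uses a variational argument in the manner of the Kiefer--Wolfowitz theorem \cite{KW}.

\begin{lemma}\label{lem:split}
Let $\Psi_s<\infty$, and let $m\ge1$ be an integer. Then $u_Q=v_0+v_1+v_2$, where
\[
\operatorname{rank}v_0\le m,\qquad\|v_0\|\le\Psi_s^Q,\qquad\pi_2(v_1)\le\Psi_s^Qm^{1/2-1/s},\qquad\|v_2\|\le\Psi_s^Qm^{-1/s}.
\]
\end{lemma}

\begin{proof}
If $s\ge2$, take $v_0=0$, and use Lemma~\ref{lem:mult}(b) and \eqref{eq:K} with $t=m^{-1/2}$ and $\theta=2/s$.

Let $s<2$, so that $p<1$. Identify $E$ with the column vectors in $\CC^J$. Let $\mathcal S$ be the set of matrices $\Sigma\ge0$ such that $\ell\Sigma\ell^*\le1$ for all row vectors $\ell$ in the unit ball of $E^*$. A family $(\psi_i)$ is admissible exactly when $\sum_i\psi_i\psi_i^*\in\mathcal S$. Let $\mathcal M$ be the set of matrices $M$ of the forms $\|f\|_{L^2(\mu)}^2=f^*Mf$, where $\mu$ is a probability measure on $\Omega$. Both sets are compact and convex, and they contain positive definite matrices $\Sigma_0$ and $M_0$.

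Choose $(\Sigma,M)\in\mathcal S\times\mathcal M$ to maximize the sum of the $(p/2)$-th powers of the eigenvalues of $\Sigma M$. Call the maximum $Z$.

We claim that $\Sigma M$ is nonsingular. Its ordered eigenvalues are nondecreasing in each of $\Sigma$ and $M$. Replace the pair by $((1-\delta)\Sigma+\delta\Sigma_0,(1-\delta)M+\delta M_0)$. Each new eigenvalue is at least $(1-\delta)^2$ times the old one, and also at least $c\delta^2$. If an old eigenvalue were zero, the new sum would be at least $(1-\delta)^pZ+c\delta^p$. Since $p<1$, this exceeds $Z$ for small $\delta$, which proves the claim.

The eigenvalues do not depend on the basis of $E$. We may therefore choose a basis $\phi_1,\dots,\phi_J$ in which $\Sigma$ is the identity and $M=\operatorname{diag}(w_k^2)$, with $w_k>0$. This basis is admissible and orthogonal, so $Z=\sum_kw_k^p\le\Psi_s^p$.

At a positive definite matrix $B$, the derivative of $\operatorname{tr}B^{p/2}$ in the direction $B'$ is $(p/2)\operatorname{tr}(B^{p/2-1}B')$. Apply this to $B=M$, moving $M$ toward the matrix of a point mass. Apply it also to $B=M^{1/2}\Sigma M^{1/2}$, moving $\Sigma$ toward some $\Sigma'\in\mathcal S$. By maximality both derivatives are nonpositive, that is,
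\begin{equation}\label{eq:firstorder}
\sum_kw_k^{p-2}|\phi_k(x)|^2\le Z\quad(x\in\Omega),\qquad\sum_kw_k^p\,\Sigma'_{kk}\le Z\quad(\Sigma'\in\mathcal S).
\end{equation}

Now $u=bDa$, where
\[
a\Big(\sum_ky_k\phi_k\Big)=(w_k^{p/2}y_k)_k\in\ell^2_J,\qquad D=\operatorname{diag}(w_k^{1-p}),\qquad b(\y)=\sum_ky_kw_k^{p/2-1}\phi_k|_S.
\]
By \eqref{eq:firstorder} and Lemma~\ref{lem:mult}(a), both $\|b^{\otimes Q}\|$ and $\pi_2(a^{\otimes Q})$ are at most $Z^{Q/2}$. Let $1/r=1/p-1=1/s-1/2$. The $r$-th powers of the entries of $D^{\otimes Q}$ have sum $Z^Q$. So all the entries are at most $Z^{Q/r}$, and all but the $m$ largest are at most $(Z^Q/m)^{1/r}$. Let $v_0$ be the part of $b^{\otimes Q}D^{\otimes Q}a^{\otimes Q}$ coming from the $m$ largest entries, let $v_1$ be the rest, and let $v_2=0$. The stated bounds follow from $Z^{1+1/r}=Z^{1/p}\le\Psi_s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:abstract}: upper bound}\label{pf:upper}
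Let $\epsilon=e^{-\lambda Q}$ and $\Psi_s<\infty$. By \eqref{eq:holder}, every $F\in\KK_Q$ satisfies
\[
|F(\x)-F(\y)|\le cA^{Q-1}\sum_j|x_j-y_j|_2^\gamma.
\]
Hence there is a finite set $S\subset\Omega$ with $\log|S|\le cQ$ such that every point of $\Omega^Q$ can be moved to $S^Q$ while changing each $F\in\KK_Q$ by at most $\epsilon/8$.

Consider a finite subset of $\KK_Q$ with mutual distances greater than $\epsilon$. It lies in $E^{\otimes Q}$ for some finite dimensional $E$, and its image under $u_Q$ has mutual distances greater than $3\epsilon/4$. Apply Lemma~\ref{lem:split} with $m=\lceil(8\Psi_s^Q/\epsilon)^s\rceil$, and put $\eta=\Psi_s^Qm^{-1/s}\le\epsilon/8$.

The image of the unit ball under $v_0$ has $\eta$-entropy at most $2m\log(3m^{1/s})$, by the volume bound. Its image under $v_1$ has $\eta$-entropy at most $cm\log(2|S|^Q)$, by \eqref{eq:sudakov}. Its image under $v_2$ lies in one ball of radius $\eta$. Adding the centers gives a cover of the image under $u_Q$ by balls of radius $3\epsilon/8$. Each of these contains at most one of our points. The constants do not depend on $E$, and $\lambda+\log\Psi_s>0$. Therefore
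\[
H_\epsilon(\KK_Q)\le C_\epsilon(\KK_Q)\le cQ^2\exp\big(Qs(\lambda+\log\Psi_s)\big).
\]
Since $s$ is arbitrary, the upper limit in \eqref{eq:main} is at most $R(\lambda)$.\qed

\subsection{Proof of Theorem~\ref{thm:abstract}: lower bound}\label{pf:lower}
An \textbf{$\epsilon$-system of size $k$} in $X^{\otimes Q}$ is an admissible family $\phi_1,\dots,\phi_k$, together with a probability measure $\mu$ on $\Omega^Q$, such that the $\phi_i$ are orthogonal in $L^2(\mu)$ and $\|\phi_i\|_{L^2(\mu)}\ge\epsilon/\sqrt k$. Let $D_Q(\epsilon)$ be the supremum of the sizes of such systems, or $0$ if there are none.

The function $D_Q$ is nonincreasing. It is at least $1$ for $\epsilon<A^Q$. It vanishes for $\epsilon>A^Q$, because $\sum_i|\phi_i(\x)|^2\le A^{2Q}$. The tensor product of an $\epsilon$-system and an $\epsilon'$-system is an $\epsilon\epsilon'$-system, and the sizes multiply.

We show first that a large system gives a large packing, and then that a large value of $\Psi_s$ forces large systems to exist. The first step combines the Kahane--Salem--Zygmund argument \cite{Kah} with the Gilbert--Varshamov bound.

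\begin{lemma}\label{lem:packing}
If $E^{\otimes Q}$ contains an $\epsilon$-system of size $k$, then $H_{\epsilon/(cQ)}(\KK_Q)\ge k/8-\log2$, where $c$ depends only on $\dim E$.
\end{lemma}

\begin{proof}
Put $F_\xi=\sum_i\xi_i\phi_i$, with $\xi$ uniform in $\{-1,1\}^k$. For $\ell$ in the set $\mathcal N$ of Lemma~\ref{lem:norming}, Hoeffding's inequality gives $\operatorname{Prob}(|\ell(F_\xi)|>t)\le4e^{-t^2/4}$. So at least $2^{k-1}$ sign vectors satisfy
\[
\|F_\xi\|\le T:=4\sqrt{\log(8|\mathcal N|)}\le cQ.
\]
A Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ points. We can therefore select at least $e^{k/8}/2$ of these vectors at mutual Hamming distances at least $k/4$. For any two of them, orthogonality gives $\|F_\xi-F_{\xi'}\|_\infty\ge\|F_\xi-F_{\xi'}\|_{L^2(\mu)}\ge\epsilon$. Since $F_\xi/T\in\KK_Q$, we obtain $H_{\epsilon/(3T)}(\KK_Q)\ge k/8-\log2$.
\end{proof}

\begin{lemma}\label{lem:converse}
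Let $s\ne2$. If $\epsilon D_Q(\epsilon)^{1/s}\le\Delta^Q$ for all $Q\ge1$ and $\epsilon>0$, then $\Psi_s\le\Delta$.
\end{lemma}

\begin{proof}
Suppose that an admissible family in $X^{\otimes Q}$ is orthogonal in some $L^2(\mu)$, with norms $w_1\ge w_2\ge\cdots$. If $w_k>0$, its first $k$ members form a $w_k\sqrt k$-system. Hence
\begin{equation}\label{eq:weak}
w_k\le\Delta^Qk^{-1/p}.
\end{equation}

If $s<2$, apply \eqref{eq:weak} to the $Q$-th tensor power of a family $\phi_1,\dots,\phi_N$ as in Definition~\ref{def:psi}(a). This gives
\[
\Big(\sum_i\|\phi_i\|_{L^2(\mu)}^p\Big)^Q\le\Delta^{pQ}(1+Q\log N).
\]
Taking $Q$-th roots and letting $Q\to\infty$ proves this case.

Now let $s>2$, so that $p>1$, and put $\theta=2/s$. Fix $E$ and $S$. In the rest of this proof, $c$ depends only on $s$, $E$, and $S$.

\emph{Step 1: a trace inequality.} Take any $\phi_1,\dots,\phi_m\in E^{\otimes Q}$ and $\x_1,\dots,\x_m\in S^Q$, and let $W=\sup_{|\mathbf a|_2\le1}\|\sum_ia_i\phi_i\|$. Consider the matrix $G=m^{-1/2}(\phi_j(\x_i))_{i,j}$. By its singular value decomposition, some unitary recombination of the $\phi_j$ is orthogonal for the measure $m^{-1}\sum_i\delta_{\x_i}$, with norms equal to the singular values of $G$. A unitary recombination does not change $W$. So \eqref{eq:weak} gives
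\begin{equation}\label{eq:trace}
\Big|\sum_i\phi_i(\x_i)\Big|=\sqrt m\,|\operatorname{tr}G|\le\sqrt m\,W\Delta^Q\sum_{k\le m}k^{-1/p}\le cW\Delta^Qm^{1-1/s}.
\end{equation}

\emph{Step 2: sampling.} This step is a form of Maurey's empirical method \cite{Pis}. Let $0<t\le1$. By \eqref{eq:K} and Lemma~\ref{lem:mult}(c), there are functions $F_\x$ and a measure $\mu$ satisfying \eqref{eq:dualball} and
\[
\sum_\x F_\x(\x)=\mathcal K(t,u_Q),\qquad\sum_\x\|F_\x\|\le1.
\]
Choose a probability measure $\mu'$ on $S^Q$ with $\mu'(\x)\ge(\mu(\x)+\|F_\x\|)/2$. Draw $m=\lceil t^{-2}\rceil$ independent points $\x_i$ from $\mu'$, and put $\phi_i=F_{\x_i}/\mu'(\x_i)$. For $\|\ell\|\le1$ we have
\[
\|\phi_i\|\le2,\qquad\EE|\ell(\phi_i)|^2\le2t^2,\qquad\EE\,\phi_i(\x_i)=\mathcal K(t,u_Q).
\]
The variables $|\ell(\phi_i)|^2/4$ lie in $[0,1]$, and their means have sum at most $1$. Since $e^y\le1+2y$ on $[0,1]$, it follows that $\EE\exp(\sum_i|\ell(\phi_i)|^2/4)\le e^2$. Lemma~\ref{lem:norming} and Jensen's inequality now give
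\[
\EE W^2\le4\,\EE\max_{\ell\in\mathcal N}\sum_i|\ell(\phi_i)|^2\le16(2+\log|\mathcal N|)\le cQ^2.
\]
Taking expectations in \eqref{eq:trace} and dividing by $m$, we obtain
\begin{equation}\label{eq:Kbound}
\mathcal K(t,u_Q)\le Bt^\theta\quad(0<t\le1),\qquad B=cQ\Delta^Q.
\end{equation}

\emph{Step 3: interpolation.} By \eqref{eq:Kbound} with $t=2^{-j}$, write $u_Q=v_j'+v_j''$, where $\|v_j'\|\le B2^{-j\theta}$ and $\pi_2(v_j'')\le B2^{j(1-\theta)}$. Choose an integer $N\le cQ$ with $2^N\ge|S|^{Q/2}$. Then
\[
u_Q=v_0''+\sum_{j=1}^N(v_j''-v_{j-1}'')+v_N'.
\]
We estimate each term by $\|v\|_{[\theta]}\le\|v\|^{1-\theta}\pi_2(v)^\theta$. The first and the last terms have norm at most $B$, because $\|v\|\le\pi_2(v)\le|S|^{Q/2}\|v\|$. The others have norm at most $3B$, because $v_j''-v_{j-1}''=v_{j-1}'-v_j'$. By Lemma~\ref{lem:mult}(b),
\[
\|u\|_{[\theta]}^Q=\|u_Q\|_{[\theta]}\le cQ^2\Delta^Q.
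\]
Letting $Q\to\infty$ gives $\|u\|_{[\theta]}\le\Delta$. Since $E$ and $S$ are arbitrary, $\Psi_s\le\Delta$.
\end{proof}

\begin{proof}[Proof of the lower bound]
For $\lambda>-\log A$, put
\[
R_*(\lambda)=\sup_{Q\ge1}Q^{-1}\log D_Q(e^{-\lambda Q}).
\]
This function is nonnegative and nondecreasing. It is also midpoint concave. Indeed, given systems for $\lambda$ and $\lambda'$, we raise them to tensor powers having the same number of variables and take their tensor product. Consequently, $R_*$ is either identically infinite, or finite, concave, and continuous.

Let $-\log A<\lambda'<\lambda$, and fix an $e^{-\lambda'Q_0}$-system of size $k$ in $X^{\otimes Q_0}$. Tensor $\lfloor Q/Q_0\rfloor$ copies of it, and use a fixed $e^{-\lambda'}$-system of size one in each remaining variable. The result is an $e^{-\lambda'Q}$-system of size $k^{\lfloor Q/Q_0\rfloor}$ in $E^{\otimes Q}$, where $E$ does not depend on $Q$. By Lemma~\ref{lem:packing}, the lower limit in \eqref{eq:main} is at least $Q_0^{-1}\log k$. (For $k=1$, use instead that $H_\epsilon(\KK_Q)\ge\log2$ when $\epsilon<A^Q$.) Hence the lower limit is at least $R_*(\lambda')$, and letting $\lambda'\to\lambda$, at least $R_*(\lambda)$.

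It remains to show that $R(\lambda)\le R_*(\lambda)$ when $R_*$ is finite. Let $s_0\ge0$ be the slope of a supporting line of $R_*$ at $\lambda$. Then
\[
\epsilon^{s_0}D_Q(\epsilon)\le\exp\big(Q(R_*(\lambda)-s_0\lambda)\big)
\]
for all $Q$ and all $\epsilon<A^Q$. By monotonicity this holds also for $\epsilon=A^Q$, beyond which $D_Q$ vanishes. So for $s>s_0$, $s\ne2$, Lemma~\ref{lem:converse} applies with $\Delta^s=A^{s-s_0}\exp(R_*(\lambda)-s_0\lambda)$. It yields
\[
R(\lambda)\le s(\lambda+\log\Psi_s)\le R_*(\lambda)+(s-s_0)(\lambda+\log A).
\]
Letting $s\downarrow s_0$ completes the proof of Theorem~\ref{thm:abstract}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entire}}\label{pf:entire}
\emph{Part (a).} Cauchy's estimates give \eqref{eq:holder}. The functionals $f\mapsto f(z)e^{-\sigma|z|}$ determine the norm of $X$, so the norm of $X^{\otimes Q}$ is $\sup_\z|F(\z)|e^{-\sigma|\z|_1}$.

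If $F\in\mathcal E_Q$, the Fej\'er means of $t\mapsto F(e^{it}\z)$ at $t=0$ are polynomials in $\KK_Q$ that converge to $F$ uniformly on $I^Q$. In particular, the function $e^{\sigma z}$ shows that $A=e^\sigma$. Conversely, splitting $F\in\KK_Q$ by means of $\overline{F(\bar\z)}$ gives $\KK_Q\subset\mathcal E_Q+i\mathcal E_Q$. Thus
\begin{equation}\label{eq:real}
\tfrac12H_{2\epsilon}(\KK_Q)\le H_\epsilon(\mathcal E_Q)\le H_\epsilon(\KK_Q).
\end{equation}

Let $s<2$, and let $(\phi_i)$ and $\mu$ be as in Definition~\ref{def:psi}(a). The map $\mathbf a\mapsto\sum_ia_i\phi_i\in L^2(\mu)$ has singular values $\|\phi_i\|_{L^2(\mu)}$. Expanding in monomials writes it as a sum of maps of rank at most one. By Cauchy's estimates their norms are at most $(e\sigma/k)^k$, $k\ge0$, where the value at $k=0$ is $1$. For $p\le1$, the sum of the $p$-th powers of the singular values is subadditive \cite{McC}. Hence
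\begin{equation}\label{eq:psiup}
\Psi_s^p\le\sum_{k\ge0}(e\sigma/k)^{kp}<\infty.
\end{equation}
So $R_\sigma$ is finite. As an infimum of affine functions it is concave, and hence continuous. Part (a) follows from Theorem~\ref{thm:abstract}, \eqref{eq:real}, and the monotonicity of $H_\epsilon$ in $\epsilon$.

\medskip
\emph{Part (b), lower bound.} By the definition of $\kappa$, the pair $(1,\beta z)$ is admissible. It is orthogonal for the uniform measure on $S=\{-1,1\}$. Let $\nu=\beta/(1+\beta)$. Then $h=-\nu\log\nu-(1-\nu)\log(1-\nu)$, and concavity of the logarithm gives $\log(1+\beta^p)\ge h+p\nu\log\beta$. For $s<2$ we have $\Psi_s^p\ge1+\beta^p$, and therefore
\[
s(\lambda+\log\Psi_s)\ge s\lambda+\Big(1+\frac s2\Big)h+s\nu\log\beta
=\Big(1-\frac s2\Big)h+\frac s2\big(2\lambda+2\log(1+\beta)\big).
\]
This is at least the minimum in \eqref{eq:explow}.

For $s\ge2$, let $E$ be the span of $1$ and $z$. Let $V=\binom QN\beta^N$ be the largest term in the binomial expansion of $(1+\beta)^Q$. Then $V\ge(1+\beta)^Q/(Q+1)$ and $N/Q\to\nu$. Since $\kappa<e$, we have $N\le e\sigma Q$ for large $Q$. Define
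\[
\Phi_\x(\z)=\beta^N\sum_{\substack{T\subset\{1,\dots,Q\}\\|T|=N}}\ \prod_{j\in T}x_jz_j\quad(\x\in S^Q),\qquad\Lambda v=2^{-Q}\sum_{\x\in S^Q}(v\Phi_\x)(\x).
\]
Then $\Lambda u_Q=V$. By Parseval's identity on $S^Q$,
\[
2^{-Q}\sum_\x|\Phi_\x(\z)|^2\le\prod_j(1+\beta^2|z_j|^2)\le e^{2\sigma|\z|_1}.
\]
Thus $(2^{-Q/2}\Phi_\x)_\x$ is admissible, and $\|\Lambda\|_{[1]}^*\le1$. Maclaurin's inequality gives $|\Phi_\x(\z)|\le V(|\z|_1/Q)^N$, so that
\[
\|\Lambda\|_{[0]}^*\le\max_\x\|\Phi_\x\|\le V\big(N/(e\sigma Q)\big)^N\le V.
\]
Now \eqref{eq:threelines} and Lemma~\ref{lem:mult}(b) give $V\le V^{1-2/s}\Psi_s^Q$. Letting $Q\to\infty$, we find $s\log\Psi_s\ge2\log(1+\beta)$. Since $s\lambda\ge2\lambda$, this completes the proof of \eqref{eq:explow}.

\medskip
\emph{Part (b), upper bound.} Let the family $\phi_i(z)=\sum_ka_{ik}(\sigma z)^k$ be admissible. Evaluating at $0$ and averaging over $|z|=t_0/\sigma$ give
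\[
a^2:=\sum_i|a_{i0}|^2\le1,\qquad\sum_{i,k}|a_{ik}|^2t_0^{2k}\le e^{2t_0}.
\]
Put $\eta=\sigma/\sqrt{t_0^2-\sigma^2}$, which is less than $1$ for $\sigma\le1/2$. By the Schwarz inequality, $\|\phi_i\|_\infty\le|a_{i0}|+\eta(\sum_{k\ge1}|a_{ik}|^2t_0^{2k})^{1/2}$. Therefore
\[
\Big(\sum_i\|\phi_i\|_\infty^2\Big)^{1/2}\le a+\eta\sqrt{e^{2t_0}-a^2}\le1+\eta\kappa t_0,
\]
since the middle expression increases with $a\in[0,1]$. Thus $\Psi_2\le1+\eta\kappa t_0$, and the choice $s=2$ gives \eqref{eq:expup}.

\medskip
\emph{Part (c).} The Chebyshev recurrence gives $|P_k(z)|\le\sqrt2(1+2|z|)^k$. Hence the norm of $P_k$ in $X$ satisfies $\|P_k\|\le\sqrt2e^{\sigma/2}(2k/(e\sigma))^k$. Every finite part of the orthogonal family $2^{-(k+1)/2}P_k/\|P_k\|$, $k\ge0$, is admissible. Together with \eqref{eq:psiup}, this places $\Psi_s^p$, for $s<2$, between two sums of the form
\[
\sum_{k\ge0}\big(a(b/k)^k\big)^p,
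\]
where $a,b>0$ depend only on $\sigma$.

Each such sum is asymptotic to $1/(p\log(1/p))$ as $p\to0$. To see this, put $y=kp\log(1/p)$. For fixed $y>0$ the term tends to $e^{-y}$. The terms with $k\le p^{-1/2}$ contribute $O(p^{-1/2})$, and the others are at most $2e^{-y/4}$ for small $p$. So dominated convergence applies to the Riemann sums. Since $s/p=1+s/2$, we conclude that
\[
s\log\Psi_s=-\log\big(s\log(1/s)\big)+o(1),\qquad s\to0.
\]
The choice $s=1/\lambda$ gives the upper bound in (c).

For the lower bound, the values $s\ge\lambda^{-1/2}$ may be ignored, because they give $s(\lambda+\log\Psi_s)\ge\sqrt\lambda$. For $s=y/\lambda<\lambda^{-1/2}$, we use $\log\log(\lambda/y)\le\log\log\lambda-\log y/\log\lambda$. Uniformly in $y$, this gives
\[
s(\lambda+\log\Psi_s)\ge\log\frac{\lambda}{\log\lambda}+y-\Big(1-\frac1{\log\lambda}\Big)\log y+o(1)\ge\log\frac{\lambda}{\log\lambda}+1+o(1).
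\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:functional}}\label{pf:functional}
Write $L=\log(1/\epsilon)$, $\lambda=\log(1/\rho)$, and $Q=\binom{n+q}q$.

\emph{Upper bound.} The $L^2$ distance from $f\in\mathcal A_\rho^\square$ to its Chebyshev partial sum of total degree $n$ is at most $cn^{(q-1)/2}\rho^n$. This is at most $\epsilon/2$ for some $n=(1+o(1))L/\lambda$. The Lipschitz condition then gives $H_\epsilon(\mathcal G)\le H_{\epsilon/2}(\mathcal E_Q)$. Here $Q=(1+o(1))(L/\lambda)^q/q!$, and $L/Q$ tends to $\lambda$ if $q=1$ and to $0$ if $q\ge2$. Theorem~\ref{thm:entire}(a) gives both upper bounds.

\emph{Lower bound.} We find a packing of $\mathcal E_Q$ by functions that are small on the cube, and then show that such functions satisfy the Lipschitz condition automatically. Fix $0<\eta<1$ and take $n=\lfloor(1-\eta)L/\lambda\rfloor$, so that $L\le cQ$.

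Let $\Gamma(\delta)$ be the $(\delta/2)$-capacity of $\{F\in\mathcal E_Q:\|F\|_\infty\le\delta\}$. The set $\mathcal E_Q$ is convex and symmetric, so scaling shows that $\Gamma$ is nonincreasing. Moreover,
\[
C_\delta(\mathcal E_Q)\le C_{2\delta}(\mathcal E_Q)+\Gamma(\delta).
\]
Indeed, the balls of radius $2\delta$ about the points $G$ of a maximal $2\delta$-separated set cover $\mathcal E_Q$, and on each ball we may use the map $F\mapsto(F-G)/2$. Since $C_\delta(\mathcal E_Q)=0$ for $\delta\ge2e^{\sigma Q}$, iteration gives
\[
H_{4\epsilon}(\mathcal E_Q)\le C_{4\epsilon}(\mathcal E_Q)\le cQ\,\Gamma(4\epsilon).
\]

Let $F\in\mathcal E_Q$ with $\|F\|_\infty\le4\epsilon$. Fix all but one of its variables in $I$. The resulting function $g$ satisfies $|g(z)|\le e^{\sigma(Q+2)}$ for $|z|\le3$. So it has a Taylor polynomial $g_N$ of degree $N\le cQ$ with $|g-g_N|\le\epsilon$ and $|g'-g_N'|\le\epsilon$ on $I$. Markov's inequality gives $|g'|\le(5N^2+1)\epsilon$ on $I$. Consequently, the functional
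\[
\tilde F(f)=F\big((\rho^{-|\k|_1}\hat f(\k))_{|\k|_1\le n}\big)
\]
has Lipschitz constant at most $cQ^{5/2}\epsilon\rho^{-n}\le cQ^{5/2}\epsilon^\eta$. This is less than $1$ for small $\epsilon$. The growth condition is preserved when variables are set to zero or dummy variables are added. Hence $\tilde F\in\mathcal G$.

The map $F\mapsto\tilde F$ preserves uniform distances, and so
\[
H_\epsilon(\mathcal G)\ge C_{2\epsilon}(\mathcal G)\ge\Gamma(4\epsilon)\ge H_{4\epsilon}(\mathcal E_Q)/(cQ).
\]
Now $Q=(1+o(1))((1-\eta)L/\lambda)^q/q!$, and $L/Q$ tends to $\lambda/(1-\eta)$ if $q=1$ and to $0$ if $q\ge2$. Apply Theorem~\ref{thm:entire}(a), and let $\eta\to0$ using the continuity of $R_\sigma$. This gives both lower bounds. The constants are positive by \eqref{eq:explow}.

Finally, truncating and rounding the coefficients shows that the $L^2$ entropy of $\mathcal A_\rho^\square$ is $O(L^{q+1})$. This is negligible compared with $H_\epsilon(\mathcal G)$, which proves the assertion about the product.\qed

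\section{Conclusions}

At every exponential scale of accuracy, the growth rate of the entropy of an injective tensor power is determined by a single factor. For Lipschitz functionals of exponential type on univariate analytic densities, this gives a lower bound of the kind sought in \cite{DMM}, together with an upper bound having the same exponent. For $q\ge2$, it shows that the power $q$ in \eqref{eq:dmm} cannot be lowered on the coefficient box. We make no claim about the smaller domain $\mathcal A_\rho$ in that case. The exponent is given by a variational formula, and we do not have a closed form for it.

\appendix
\section{The class defined by Chebyshev inequalities}

Let $S_N(F)$ denote the part of total degree $N$ in the Chebyshev expansion of $F$. The class $\mathcal F_{\tilde{\mathbf v}}$ of \cite[Theorem 3.4]{DMM} consists of the $1$-Lipschitz functionals $\tilde F$ on $\mathcal A_\rho$ with the following property. For each $n$, the restriction of $\tilde F$ to the polynomials of total degree at most $n$ is given by a function $F$ on the coefficient box of dimension $Q=\binom{n+q}q$ such that
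\begin{equation}\label{eq:blocks}
\|S_N(F)\|_\infty\le\Big(\frac{2\pi N}Q\Big)^{Q/2}\frac{(\sigma_*Q)^N}{N!},\qquad N\ge0.
\end{equation}

\begin{proposition}
For every $q\ge1$ and $0<\rho<1$, $\mathcal F_{\tilde{\mathbf v}}=\{0\}$.
\end{proposition}

\begin{proof}
The right side of \eqref{eq:blocks} vanishes for $N=0$. For $N\ge1$, put $y=2\pi N/Q$. Since $N!\ge(N/e)^N$, the right side is at most $\exp(Q\psi(y)/(2\pi))$, where $\psi(y)=(\pi-y)\log y-y/2$. The function $\psi$ is concave, with $\psi(1.6)=-0.07544\ldots$ and $\psi'(1.6)=-0.006508\ldots$. Its tangent line at $1.6$ gives $\psi(y)\le-0.065-0.0065y$. Hence
\[
\|F\|_\infty\le\sum_{N\ge1}e^{-Q/100-0.0065N}\le154\,e^{-Q/100}.
\]
By continuity, this bound holds for $\tilde F$ at every polynomial in $\mathcal A_\rho$ of total degree at most $n$. Letting $n\to\infty$ gives $\tilde F=0$.
\end{proof}

The inequalities \eqref{eq:blocks} are modeled on \cite[Theorem A.2]{DMM}, where they are derived, up to a factor $2$, from the growth condition. That derivation applies Stirling's formula also to indices equal to zero. The functions $1$ and, for large $Q$, $\sigma_*z_1$ belong to $\mathcal E_Q(\sigma_*)$ and violate the conclusion. This is why $\mathcal G$ is defined by the growth condition directly.

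\end{document}
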